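# Sporades: Serial Equivalence without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random-order algorithms in which each update is accepted unless some forbidden combination of updates was accepted before it. We show that the exact serial output of every such algorithm can be computed in subpolynomial depth and almost linear work, however densely its updates conflict. If the input has size $N$ and the combinations have at most $r$ members, the depth is $(\log N)^{2^{O(r)}}$. If the rules are symmetric, as in the random greedy algorithm on a hypergraph, the depth is polylogarithmic with no restriction on $r$. Without symmetry, the doubly exponential dependence on $r$ reflects real computational power: these algorithms can evaluate arbitrary circuits with $2^{2^{\Omega(r)}}$ gates.

## 1 Introduction

Cyclades [1] runs a randomized sequential algorithm on many cores and returns exactly what one core would have returned. Its guarantee rests on sparsity. If each of $n$ updates conflicts with at most $\Delta$ others, a random batch of about $n/\Delta$ updates shatters into small independent groups [2]. When $\Delta$ is comparable to $n$, this gives no speedup.

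One of the algorithms listed in [1] is known to escape this limit. Random-order greedy independent set can be reproduced in $O(\log n)$ rounds on every graph [3, 4]. The proofs use the fact that each rejection is caused by a single earlier vertex, so degrees only fall during the run. This fails once several updates can cause a rejection jointly, because accepting one of them creates a new conflict among the others.

We show that the phenomenon survives whenever accepted updates can only *inhibit* later ones. One simple procedure, which we call Sporades, reproduces every such algorithm, and its guarantees do not involve $\Delta$. They depend on how many updates it takes to cause a rejection, and on whether the rules are symmetric.

Section 2 defines the family and states the result. Section 3 presents Sporades, and Section 4 gives the lower bound. Sections 5 and 6 discuss related work and open questions. The longer proofs are in the appendices.

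## 2 The Algorithmic Family of Inhibitory Updates

Let $V$ be a set of $n$ updates. We write $S+u$ and $S-u$ for adding and removing one element.

**Definition 1.** An *inhibitory system* is a list of rules $B\to v$, with head $v\in V$ and body $B\subseteq V-v$. A set *blocks* $v$ if it contains the body of a rule with head $v$. The *arity* $r\ge1$ is an upper bound on the body sizes. The *size* is $N=n+\sum_{B\to v}(|B|+1)$.

> **Algorithm 1: Serial inhibitory updates**
> 1. Set $S=\emptyset$ and order $V$ uniformly at random.
> 2. For each $v$ in order: if $S$ does not block $v$, *accept* $v$ by adding it to $S$.
> 3. Output $S^*=S$.

This is a stochastic-updates algorithm in the sense of [1], with one bit of model per update. It takes time $O(N)$. Sampling with replacement until every update has appeared is equivalent, since repeat visits change nothing.

**Definition 2.** A system is *symmetric* if there is a hypergraph on $V$ such that the rules are $e-v\to v$, for all edges $e$ and all $v\in e$. A set is then *independent* if it contains no edge.

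**The main result.**

**Theorem 1 (informal).** *The output of Algorithm 1 can be computed exactly in depth $\widetilde O(R)$ and work $\widetilde O(NR)$, where*

- *$R=N^{o(1)}$ for every inhibitory system,*
- *$R=(\log N)^{2^{O(r)}}$ for arity $r$,*
- *$R=O(\log^5N)$ for symmetric systems of any arity.*

*The exponent $2^{O(r)}$ cannot be reduced to $2^{o(r)}$ unless all Boolean circuits can be drastically parallelized.*

Here $\widetilde O$ hides powers of $\log N$. Symmetric systems and systems of fixed arity therefore run in time $\widetilde O(N/P)$ on any $P\le N$ cores.

**Example 1.** Symmetric systems describe greedy selection under an arbitrary list of forbidden sets. They include the $H$-free process on any host graph and the random-order greedy spanner of an unweighted graph. Arity one gives greedy independent set and the choice of pivots in correlation clustering.

**Example 2.** Many pruning rules are not symmetric. One may keep a data point unless it is close to the span of $r$ points already kept. One may keep an arc unless at most $r$ kept arcs already form a directed path from its tail to its head.

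**Remark 1.** Work is measured against the explicit rule list. The theorem concerns accept-or-reject updates and makes no claim about gradient steps.

## 3 Sporades: Shattering Dense Dependencies

Fix the order, and let $J_{<v}$ denote the members of $J$ that precede $v$. Call $J$ *feasible* if no $x\in J$ is blocked by $J_{<x}$. The set $S^*$ is feasible, and subsets of feasible sets are feasible.

Sporades maintains a set of updates known to be accepted. It disregards any rule whose body could not be accepted together with that set.

> **Algorithm 2: Sporades on one batch**
> 1. Set $A_0=\emptyset$.
> 2. In round $j=1,2,\ldots$, for all $v$ in parallel: put $v$ in $A_j$ if $(A_{j-1})_{<v}\cup B$ is infeasible for every rule $B\to v$ with $B\subseteq V_{<v}$.
> 3. Output $A_j$ once $A_j=A_{j-1}$.

Equivalently, $v\in A_j$ exactly when

$$\text{no feasible } J \text{ with } (A_{j-1})_{<v}\subseteq J\subseteq V_{<v} \text{ blocks } v. \tag{1}$$

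**Lemma 1.** *For every order, $A_0\subseteq A_1\subseteq\cdots\subseteq S^*$, and the output is $S^*$.*

*Proof.* Condition (1) weakens as $A_{j-1}$ grows, so the sets increase. Taking $J=S^*_{<v}$ shows inductively that $A_j\subseteq S^*$. Suppose $A_{j-1}\ne S^*$, and let $v$ be the first missing element. The only feasible $J$ allowed in (1) is $S^*_{<v}$, so $v\in A_j$. ∎

**Slow runs leave a chain of threats.** Generate the order from independent $\mathrm{Exp}(1)$ arrival times $\tau_v$, and let $S_t$ be the set accepted by time $t$. An update is *live* at $S$ if it is outside $S$ and not blocked by $S$. Updates live at $S_t$ have not yet arrived. Hence $(S_t)$ is a Markov chain that adds each live update at rate one.

**Definition 3.** A sequence $(u_1,\ldots,u_k)$ is *viable* at $S$ if each $u_i$ is live at $S\cup\{u_1,\ldots,u_{i-1}\}$. A set $C$ is *critical* for $v$ at $S$ if it is inclusion-minimal such that $S\cup C$ blocks $v$. A *threat* to $v$ at $S$ is a nonempty viable sequence whose members form a critical set for $v$.

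**Lemma 2.** *Let $j\ge1$ and $v\in A_{j+1}\setminus A_j$. There is an earlier update $u\in A_j\setminus A_{j-1}$ with the following property. For every $t\le\tau_u$ there are updates $u=w_0,w_1,\ldots,w_\ell=v$ such that each $w_{i-1}$ belongs to a threat to $w_i$ at $S_{t-}$ whose members all arrive in $[t,\tau_{w_i})$.*

The proof is in Appendix A. Applying the lemma repeatedly gives a *chain* of accepted updates, one for each productive round. We will show that a short time window contains few of them.

**The serial run thins out its own threats.** From now on $N$ may be any sufficiently large upper bound on the size. "With high probability" means with probability at least $1-N^{-c}$, for any fixed $c$. Put $\lambda=\kappa(r+\log N)$, where $\kappa$ is large in terms of $c$.

For $j\ge1$, let $d_j(v,X;S)$ count the sequences $Y$ of length $j$ that are disjoint from $X$, are viable at $S$, and make $X\cup Y$ critical for $v$ at $S$. Appendix B proves the following.

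**Lemma 3.** *Let $Q=4(100^r\lambda)^{2\cdot4^r}$. With high probability, $d_j(v,X;S_t)\le(Q/t)^j$ for all $v,X,j$ and all $0<t\le\lambda$.*

**Symmetry gives much faster thinning.** In a symmetric system, a *circuit* at an independent set $S$ is a set $C$ with $|C|\ge2$ that is inclusion-minimal such that $S\cup C$ is dependent. A threat to an update $v\notin S$ forms a circuit together with $v$. Call $S$ *$p$-thin* if

$$\sum_{\text{circuits }C\supsetneq X}p^{|C\setminus X|}\le2\qquad\text{for every nonempty }X.$$

**Lemma 4.** *In a symmetric system, let $0<t\le\lambda$ and $p(t)=t/(32r\lambda)$. Then $S_t$ is $p(t)$-thin with probability at least $1-e^{-\lambda/2}$.*

The idea, carried out in Appendix C, is to condition on the accepted set and examine when its members arrived. Symmetry biases these times toward the past. A large conflict degree has therefore probably been large for a long time, which the process is very unlikely to sustain.

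**Short windows shatter.** Appendices B and C turn these estimates into round bounds.

**Lemma 5.** *With high probability, Algorithm 2 takes at most $\exp\big(O(4^r(r+\log\log N))\big)$ rounds. On a symmetric system it takes $O(r(r+\log N)\log^2N)$ rounds.*

**Assembling the algorithm.** The full Sporades cuts the order into batches and runs Algorithm 2 on each in turn. A large body is unlikely to fall inside one batch. This lowers the arity and makes each round cheap. Appendix D gives the details.

**Theorem 2.** *Sporades outputs $S^*$ for every order. For a uniformly random order it runs on a PRAM in depth $\widetilde O(R)$ with high probability, and with expected work $\widetilde O(NR)$. One may take*

1. *$R=N^{O(1/\log\log N)}$ for every system,*
2. *$R=(\log N)^{2^{O(r)}}$ for arity $r$,*
3. *$R=O(\log^5N)$ for every symmetric system.*

## 4 How Much Depth Is Necessary

A random order seems to leave no way of scheduling a long computation. In Appendix E we show that asymmetric inhibition can nevertheless build very accurate clocks, and that clocks can act as gates.

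**Theorem 3.** *For every circuit with $s$ gates, each a NOR gate or an input, there is an inhibitory system with*

$$r=O(\log\log s),\qquad N=\exp\big(O(\log^2s\,\log\log s)\big)$$

*that evaluates it in the following sense. Each input bit switches a fixed collection of empty-body rules on or off. For every input, with probability at least $0.99$, the circuit outputs $1$ if and only if $S^*$ contains a member of a fixed list of at most $N$ sets.*

*There are also systems with these parameters on which Algorithm 2 needs $\Omega(s)$ rounds with constant probability.*

For these systems $s\ge(\log N)^{2^{\Omega(r)}}$. So the doubly exponential form of Lemma 5 is unconditionally optimal for Algorithm 2.

For other algorithms the conclusion is conditional. Suppose $S^*$ could be computed, with probability $0.9$, in polynomial work and depth $(\log N)^{2^{o(r)}}$. Apply this to Theorem 3, take a majority of repetitions, and fix the random bits. Every circuit of size $s$ would then have an equivalent circuit of quasipolynomial size and depth $\exp((\log s)^{o(1)})$. In the same way, polylogarithmic depth for all inhibitory systems would put $\mathsf P$ inside nonuniform quasi-$\mathsf{NC}$.

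## 5 Related work

Computing the greedy independent set for a prescribed order is $\mathsf P$-complete already on graphs [5]. For a random order, Blelloch, Fineman and Shun [3] proved an $O(\log^2n)$ round bound, and Fischer and Noever [4] obtained the optimal $O(\log n)$. Pan et al. [6] gave a serially equivalent algorithm for correlation clustering. These are the closest predecessors, and all concern arity one. Blelloch, Gu, Shun and Sun [7] treat several other randomized incremental algorithms. The plan of alternating degree reduction with short windows comes from [3], and the shattering viewpoint from [1, 2].

A separate literature asks for *some* maximal independent set of a hypergraph, without prescribing which. Karp, Upfal and Wigderson [8] gave roughly $\sqrt n$ rounds. Following Beame and Luby [9], Kelsen [10] and Bercea et al. [11], Harris [12] obtained depth $(\log n)^{2^{O(r)}}$ for rank $r$ and $N^{O(1/\log\log N)}$ in general. Those algorithms do not reproduce the serial output and do not apply to asymmetric rules.

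Several ingredients come from that literature. On symmetric systems, a round of Algorithm 2 is the permutation rule of [9], with redundant edges discarded and the permutation kept fixed. The balance between creation and destruction in Appendix B follows the migration-and-collapse scheme of [10, 12]. Reducing arity by sampling is due to [11]. In addition, the time-disjoint links of Lemma 2 were suggested by Pluhár's ordered chains [13], and the counting in Lemma 4 is close in spirit to the minimal fragments of Park and Pham [14].

## 6 Conclusion

For inhibitory updates, serial equivalence does not require a sparse conflict graph. Fixed arity or symmetry gives polylogarithmic depth, and the depth is subpolynomial even without either.

Two gaps remain. For unrestricted systems, Theorem 3 encodes computations of depth $\exp(\Omega(\sqrt{\log N/\log\log N}))$, while the upper bound is $N^{O(1/\log\log N)}$. We also do not know whether $O(\log N)$ rounds suffice for symmetric systems of fixed arity.

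## A Extracting a Chain

We prove Lemma 2. Put $A=A_{j-1}$. An *obstacle* of $w$ is a minimal set $C\subseteq V_{<w}\setminus A$ such that $A_{<w}\cup C$ is feasible and blocks $w$. By (1), $w\in A_j$ exactly when $w$ has no obstacle.

Let $K$ be the smallest set that contains $v$ and every obstacle of each of its members. It is disjoint from $A$. No $w\in K$ is blocked by $A_{<w}$: either $w=v\in S^*$, or $w$ lies in a feasible set containing $A_{<w}$. So all obstacles of members of $K$ are nonempty.

The first member $u$ of $K$ therefore has no obstacle, and $u\in A_j\setminus A$. Since $v$ has an obstacle, $u$ precedes $v$. We also have:

> (∗) If $x\in K$ is blocked by a feasible $J$ with $A_{<x}\subseteq J\subseteq V_{<x}$, then $x$ is blocked by $J\cap(A\cup K)$.

Indeed, $J$ contains an obstacle of $x$, and that obstacle lies in $K$.

Let $C$ be an obstacle of some $w\in K$, and set $J=S^*_{<u}\cup A_{<w}\cup C$. Then $J\cap(A\cup K)=A_{<w}\cup C$.

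We claim that $J$ is feasible. Otherwise let $x$ be the first member of $J$ blocked by $J_{<x}$. The set $J_{<x}$ is feasible and contains $A_{<x}$. Each possibility for $x$ leads to a contradiction:

- If $x\in S^*_{<u}$, then $J_{<x}\subseteq S^*_{<x}$, which does not block $x$.
- If $x\in A\subseteq A_j$, then (1) is violated.
- If $x\in C$, then (∗) contradicts the feasibility of $A_{<w}\cup C$.

So $J$ is feasible, and it blocks $w$. By (∗) and the minimality of $C$, no set $J-y$ with $y\in C$ blocks $w$.

Now let $t\le\tau_u$, so that $S_{t-}\subseteq J$. Choose a minimal $C'\subseteq J\setminus S_{t-}$ such that $S_{t-}\cup C'$ blocks $w$. By the previous paragraph $C'\supseteq C$. Its members arrive in $[t,\tau_w)$, and in arrival order they are viable because $J$ is feasible. Thus every obstacle of a member of $K$ extends to a threat of the required kind. Following obstacles from $v$ back to $u$ proves the lemma. ∎

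## B Threats in General Systems

**Two martingale facts.** Let $F$ be an upward-closed family of sets. For $S\notin F$, let $h_F(S)$ be the number of live $u$ with $S+u\in F$. For $S\in F$, let $h_F(S)=0$. The process $\mathbf 1[S_t\notin F]\exp\int_0^th_F(S_z)\,dz$ is a martingale, so

$$\Pr\Big[\int_0^\infty h_F(S_z)\,dz\ge y\Big]\le e^{-y}. \tag{2}$$

Next, let $Z$ be an adapted process that changes only at acceptances, by amounts in $[0,b]$, and let $\hat Z$ be its compensator. On $[0,1]$ we have $e^x-1\le2x$ and $1-e^{-x}\ge x/2$. Hence $e^{(Z-2\hat Z)/b}$ and $e^{(\hat Z/2-Z)/b}$ are supermartingales. Apply the maximal inequality from the initial time and from each of the at most $n$ acceptance times. Except with probability $2(n+1)e^{-\lambda}$, the increments satisfy

$$Z\le2\hat Z+2\lambda b\ \text{ on every interval},\qquad \hat Z\le2Z+2\lambda b\ \text{ on every initial interval}. \tag{3}$$

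**How the counts change.** The count $d_j(v,X)$ vanishes unless $|X|+j\le r$ and $X$ lies in the body of a rule for $v$. So at most $r2^rN$ triples $(v,X,j)$ matter. We use three observations.

*Creation.* Suppose $u$ is accepted at state $S$. The sequences newly counted by $d_j(v,X)$ are exactly those $Y$ for which $(u,Y)$ was counted by $d_{j+1}(v,X;S)$.

To see this, let $Y$ be newly counted. It was already viable at $S$, and no proper subset of $X\cup Y$ blocks $v$ together with $S+u$. Since $Y$ was not counted before, $S\cup X\cup Y$ does not block $v$. So $(X\cup Y)+u$ was critical at $S$. The converse follows from the definitions. Thus sequences are created at rate $d_{j+1}(v,X)$, and accepting $u$ creates at most $d_j(v,X+u;S)$ of them.

*Destruction.* Suppose $Y$ stops being counted when $u$ is accepted. Then $u\in X\cup Y$, or a member of $Y$ becomes blocked in its turn, or a proper subset of $X\cup Y$ now suffices to block $v$. In the last two cases, $u$ is counted by $d_1(w,X';S)$ for some $w\in Y+v$ and $X'\subseteq X\cup Y$. So each sequence is destroyed at rate at most

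$$r+(r+1)2^r\max_{w,X'}d_1(w,X';S). \tag{4}$$

*The lowest level.* We have $d_1(v,X;S)\le h_F(S)$ for $F=\{S:S\cup X\text{ blocks }v\}$. By (2), with high probability $\int_0^\infty d_1(v,X;S_t)\,dt\le\lambda$ for all $v,X$.

**Proof of Lemma 3.** Put $\Gamma=100^r\lambda$ and $\eta_k=\Gamma^{-4^k}$. Then $\eta_{k+1}=\eta_k^4$ and $Q=4/\eta_r^2$. We prove the stronger bounds

$$d_j(v,X;S_t)\le\eta_{|X|+j}\,(Q/t)^j. \tag{5}$$

Let $\sigma$ be the infimum of the times at which one of them fails. Since $d_j\le n^j$, we have $\sigma\ge1/n$.

For each power of two $a\in[1/(4n),\lambda]$, put $q=Q/(4a)$ and consider the time interval $[a,\min(\sigma,4a)]$. Fix a triple and let $k=|X|+j$. At times before $\sigma$ in this interval, (5) gives:

- The count $d_j(v,X)$, and hence the number destroyed by one acceptance, is at most $b_j:=4^rq^j$.
- Creation has rate at most $4^r\eta_{k+1}q^{j+1}$, and jumps at most $4^r\eta_{k+1}q^j\le b_j$.
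- By (4), each sequence is destroyed at rate at most $r+(r+1)2^{r+2}\eta_1q\le q$.

With high probability, (3) holds for the creation and destruction counts of all triples and all $a$, with these jump bounds. Suppose that nevertheless $\sigma\le\lambda$. Choose $a$ with $2a\le\sigma<4a$.

Let $I_j=\int_a^\sigma d_j(v,X;S_t)\,dt$. During $(a,\sigma]$, at most $2qI_j+2\lambda b_j$ sequences are destroyed. The number created exceeds the number destroyed by at most $d_j(v,X;S_\sigma)\le2b_j$. The compensator of the number created is $I_{j+1}$, so (3) gives

$$I_{j+1}\le4qI_j+10\lambda4^rq^j.$$

Since $I_1\le\lambda$, induction gives $I_j\le14^{j-1}4^r\lambda q^{j-1}\le\Gamma q^{j-1}$.

Set $\delta=1/(q\eta_k^2)\le a$. At some time in $[\sigma-\delta,\sigma)$ the count is at most $I_j/\delta\le\Gamma\eta_k^2q^j$. By (3), the number of sequences created between then and $\sigma$ is at most

$$2\delta\,4^r\eta_{k+1}q^{j+1}+2\lambda4^r\eta_{k+1}q^j\le\Gamma\eta_k^2q^j.$$

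Hence $d_j(v,X;S_\sigma)\le2\Gamma\eta_k^2q^j\le\tfrac12\eta_k(Q/\sigma)^j$ for every triple. The state stays constant for a positive time after $\sigma$, so (5) continues to hold beyond $\sigma$. This is a contradiction. ∎

**Proof of Lemma 5, general case.** Let $k=\lceil\kappa\log N\rceil$. Condition on the history up to a time $t$ at which the bounds of Lemma 3 hold. Put $q=Q/t$ and $\delta=1/(8qk^r)$.

For an update $v$, let $K(v)$ be the smallest set containing $v$ with this closure property: if a threat at $S_t$ to a member of $K(v)$ arrives entirely in $(t,t+\delta]$, then it lies in $K(v)$.

Suppose $|K(v)|\ge k$. Starting from $\{v\}$, add one threat at a time, each bringing a new member, until the set has at least $k$ members. A step is specified by its target $w$, the part $X$ of the threat already present, and the new subsequence $Y$. There are at most $k^r$ choices of $(w,X)$, and then at most $q^j$ choices of $Y$ of length $j$.

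Give a step weight $(2\delta)^{|Y|}$. The choices at any step have total weight at most

$$k^r\sum_{j\ge1}(2q\delta)^j\le\tfrac12.$$

Each new member arrives in the window independently with probability at most $\delta$, and there are at least $k-1$ new members. Summing over the number of steps gives $\Pr[|K(v)|\ge k]\le2^{1-k}$.

By Lemma 2, all chain elements in the window lie in $K(v)$, where $v$ is the last of them. The interval $[1/n,\lambda]$ is covered by $O(Qk^r\log N)$ such windows. We may assume this number is at most $N$, since otherwise the claimed bound is trivial. So with high probability each window contains fewer than $k$ chain elements.

With high probability, $O(\log N)$ updates arrive before $1/n$ and none after $\lambda$. The number of rounds is therefore $O(Qk^{r+1}\log N)$, as claimed. ∎

## C Threats in Symmetric Systems

Start the chain at an independent set $S$ and run it for time $t$. Let $I\supseteq S$ be independent. By symmetry, the members of $I\setminus S$ can be accepted in any order. The probability density of accepting exactly these updates, at prescribed times in $[0,t]$, is

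$$\exp\Big(-\int_0^tL(S_z)\,dz\Big), \tag{6}$$

where $L$ counts live updates. Since $L$ decreases under inclusion, we obtain two facts.

- **Earlier times are more likely.** The density is nonincreasing in each acceptance time.
- **Insertion.** Let $\mu$ be the law of the state after time $t$. If $Y\cap I=\emptyset$ and $I\cup Y$ is independent, then $\mu(I\cup Y)\ge t^{|Y|}\mu(I)$. Indeed, inserting $Y$ at any times does not decrease (6).

**Lemma 6.** *Let $F$ be an upward-closed family whose minimal sets have at most $r+1$ members. Then, for $x>0$,*

$$\Pr[h_F(S_t)\ge x]\le2e^{-tx/(8r)}.$$

*Proof.* Condition on $S_t=S$, where $h_F(S)\ge x$. Let $t'=(1-\frac1{4r})t$. By the first fact, each member of $S$ arrived after $t'$ with conditional probability at most $1/(4r)$.

For each $u$ counted by $h_F(S)$, choose $G_u\subseteq S$ with $|G_u|\le r$ and $G_u+u\in F$. With conditional probability at least $3/4$, all of $G_u$ arrived by $t'$. In that case $u$ is counted by $h_F(S_z)$ for every $z\in[t',t]$.

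By Markov's inequality, with conditional probability at least $1/2$ this happens for at least half of these $u$. Then $\int_0^t h_F(S_z)\,dz\ge tx/(8r)$. Now apply (2). ∎

**Proof of Lemma 4.** Write $p=p(t)\le1$. For each nonempty subset $C$ of an edge, define

$$F_C=\{I: I\cap C\ne\emptyset,\ \text{or } I\cup(C-y)\text{ is dependent for some }y\in C\}.$$

There are at most $2^{r+1}N$ such families, and Lemma 6 applies to each. Call a time $z\ge t$ *bad* if $h_{F_C}(S_z)>8r\lambda/t$ for some $C$. Each $z$ is bad with probability at most $2^{r+2}Ne^{-\lambda}$.

If $C$ is a circuit at $S_t$, then $S_t\notin F_C$, and

$$\Pr[S_{t+p}\in F_C\mid S_t]\le\frac14+n\int_t^{t+p}\Pr[z\text{ is bad}\mid S_t]\,dz.$$

The last term does not depend on $C$. By Markov's inequality it is at most $1/4$, except with probability $e^{-\lambda/2}$. Fix a state $S$ for which this holds, and let $\mu$ be the law of $S_{t+p}$ given $S_t=S$.

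Fix $X\ne\emptyset$. For each circuit $C\supsetneq X$ at $S$, put

$$\mathcal E_C=\{I\cup(C\setminus X): I\supseteq S,\ I\notin F_C\}.$$

These sets are independent, because $C\setminus X$ is a proper subset of $C$. Each such $I$ is disjoint from $C$, so insertion gives $\mu(\mathcal E_C)\ge\frac12p^{|C\setminus X|}$.

The families $\mathcal E_C$ are pairwise disjoint. Suppose $J\in\mathcal E_C\cap\mathcal E_{C'}$. Then $J\cup X$ contains the dependent set $S\cup C'$, while $(J\cup X)-y$ is independent for every $y\in C\setminus X$. Each such $y$ must lie in $C'$. So $C\subseteq C'$, and minimality gives $C=C'$.

Therefore $\sum_C\frac12p^{|C\setminus X|}\le1$. ∎

**Lemma 7.** *Let $S$ be $p$-thin. Let $W$ contain a fixed update $u$, and each other live update independently with probability at most $p/12$. The expected number of other updates connected to $u$ by circuits at $S$ inside $W$ is at most $1/2$.*

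*Proof.* For each such update $v$, take a shortest sequence of circuits $C_1,\ldots,C_\ell$ with consecutive circuits intersecting, $u\in C_1$ and $v\in C_\ell$. Put $C_0=Y_0=\{u\}$, $X_i=C_i\cap C_{i-1}$ and $Y_i=C_i\setminus C_{i-1}$. Since the sequence is shortest, the $Y_i$ are nonempty and disjoint, $X_i\subseteq Y_{i-1}$, and $v\in Y_\ell$.

Given $C_i$, there are at most $2^{|Y_i|}$ choices of $X_{i+1}$, or of $v$ when $i=\ell$. So each step contributes a factor at most

$$\max_{X\ne\emptyset}\sum_{C\supsetneq X}(p/6)^{|C\setminus X|}\le\tfrac13.$$

Finally, $\sum_{\ell\ge1}3^{-\ell}=1/2$. ∎

**Proof of Lemma 5, symmetric case.** Acceptances occur at rate at most $n$. By Lemma 4, the expected number of acceptances at times $z\le\lambda$ from a state that is not $p(z)$-thin is at most $n\lambda e^{-\lambda/2}$. With high probability there are none.

Consider a window $(t,t+p(t)/12]$, and an update $u$ accepted in it from a $p(t)$-thin state. Call a later update $v$ in the window a *child* of $u$ if they are connected by circuits at $S_{\tau_u-}$ whose members all arrive in $[\tau_u,\tau_v]$.

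Whether $v$ is a child of $u$ is determined by time $\tau_v$. Given the history up to $\tau_u$, Lemma 7 bounds the expected number of children of $u$ by $1/2$. Conditioning successively, the expected number of $k$-term sequences in which each term is a child of the previous one is at most $n2^{1-k}$.

Apply Lemma 2 with its time parameter equal to $\tau_u$. It shows that the chain elements inside the window form such a sequence. So with high probability there are $O(\log N)$ of them. The interval $[1/n,\lambda]$ is covered by $O(r\lambda\log N)$ windows, and the two ends are handled as in Appendix B. ∎

## D Batches and Work

We prove Theorem 2.

**Batches.** Given the order, sample $n$ exponential variables, sort them, and assign them as arrival times. For a parameter $\pi\le1/4$, cut time into intervals of length $-\ln(1-\pi)$. Each remaining update then joins the next batch independently with probability $\pi$. With high probability there are $O(\pi^{-1}\log N)$ batches.

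After each batch, delete the rules whose head has been processed or whose body contains a rejected update. Remove accepted updates from the other bodies. This preserves symmetry and the remaining serial decisions. Run Algorithm 2 on the rules that lie entirely in the next batch. By Lemma 1, the final output is $S^*$.

**Rounds.** Condition on the earlier batches. The remaining arrival times are fresh exponentials. If $\pi^{r_0}\le N^{-c-3}$, then with high probability no body larger than $r_0$ falls in the batch.

The behavior of Algorithm 2 on a prefix depends only on that prefix. So the run on the batch is a restriction of a run on all remaining updates, with the rules of arity above $r_0$ removed. Lemma 5 applies to that system, which is symmetric if the original was.

For part 1, take $r_0=\lfloor\frac14\log_2\log N\rfloor$ and $\pi=N^{-(c+3)/r_0}$. Each batch takes $\exp(O(\sqrt{\log N}\log\log N))$ rounds, for a total of $N^{O(1/\log\log N)}$.

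For parts 2 and 3, take $\pi=1/4$ and $r_0=O(\log N)$, and apply Lemma 5 with arity $\min(r,r_0)$. In the symmetric case there are $O(\log N)$ batches of $O(\log^4N)$ rounds each.

If a body size, a round count or the number of batches exceeds its bound, finish serially.

**Implementing a round.** Keep only the rules whose body precedes their head, and write $A=A_{j-1}$. If $A_{<v}\cup B$ is infeasible, then by (1) its first blocked member lies outside $A$. Hence this set is infeasible exactly when

$$B'\setminus A\subseteq B\quad\text{for some retained rule }B'\to x\text{ with }x\in B. \tag{7}$$

Sort the pairs $(x,B'\setminus A)$ into a table. Each rule looks up its at most $|B|2^{|B|}$ possible pairs. Since $|B|=O(\log N)$, this takes polylogarithmic depth and $\widetilde O(N+\sum_B2^{|B|})$ work, where the sum is over the rules in the batch.

A body lies in the batch with probability $\pi^{|B|}$, so the sum has expectation $O(N)$. Multiplying by the bound on the rounds proves the theorem. ∎

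## E Building Clocks from Inhibition

We prove Theorem 3. In this appendix, arrival times are uniform on $[0,1]$.

**Clocks.** A *clock* is a system with a distinguished collection of disjoint sets of updates, called *cells*. Their members are called *hands*. The clock *rings* when some cell is first completely accepted. Its *free time* is the time at which it rings in isolation, or $\infty$ if it never does.

An update *freezes* a clock if we add rules by which it blocks every hand. One clock freezes another if each cell of the first blocks every hand of the second. A clock rings at its free time unless it was frozen earlier, in which case it never rings.

Fix a large even integer $a$, and set

$$p=80a,\quad r=81a,\quad K=2^{a/2},\quad\gamma_i=a(83/82)^{a-i}\ \ (0\le i\le a),\quad\varepsilon=2^{-\lfloor\gamma_0\rfloor}.$$

Since $\gamma_{l-1}-\gamma_l=\gamma_l/82$, we have

$$82\gamma_{i-1}-\sum_{l=i}^a\gamma_l=82a\qquad(1\le i\le a+1). \tag{8}$$

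Let $\mathcal P(\delta)$ be the following statement. For all $\tau\ge0$ and $x\ge\delta$ with $\tau+x\le1$, there is a *$(\tau,x)$-clock*, with cells and bodies of size at most $r$, whose free time is

- *early* (less than $\tau$) with probability at most $(\delta/(2x))^a$, and
- *late* (greater than $\tau+x$) with probability at most $2^{-K}$.

**Lemma 8.** *$\mathcal P(\varepsilon)$ holds, with clocks of size $\exp(O(r\log^2(1/\varepsilon)))$.*

*Proof.* For $\delta=1,\frac12,\ldots,2\varepsilon$ in turn, we prove $\mathcal P(\delta/2)$. Fix $\tau$ and $x\ge\delta/2$. We build a clock with a single cell whose free time has a distribution function $F$ satisfying

$$F(\tau+x)\ge\tfrac12\Big(1+\frac{x}{10\delta}\Big)^pF(\tau),\qquad F(\tau+x)\ge(\delta/2)^r. \tag{9}$$

This suffices. Take $\lceil K/F(\tau+x)\rceil$ disjoint copies. Their union is late with probability at most $e^{-K}$. It is early with probability at most

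$$4K\Big(1+\frac x{10\delta}\Big)^{-80a}\le2^a(8x/\delta)^{-a}=\Big(\frac{\delta}{4x}\Big)^a.$$

If $\tau\le10\delta$, take $p$ hands and no rules. Then $F(t)=t^p$, and (9) holds. This case also starts the induction. From now on, assume $T:=\tau-10\delta>0$ and that $\mathcal P(\delta)$ holds.

*The cell.* Put $D_i=\delta2^{\gamma_i}$ and $x_i=\delta2^{\gamma_{i-1}/a}$. For large $a$ we have $D_0\ge1$, $x_{a+1}=2\delta$, and, for $1\le i\le a$,

$$D_i\le D_{i-1}/2,\qquad 2\delta\le x_i\le D_i/8.$$

Let $i_0\ge1$ be the first index with $D_{i_0}<T$, or $a+1$ if there is none. Define $T_{i_0-1}=0$, $T_i=T-D_i$ for $i_0\le i\le a$, and $T_{a+1}=T$. Then $T_i-T_{i-1}\le D_{i-1}$.

The cell has stages $i_0,\ldots,a+1$. Stage $a+1$ has $p$ hands, and every other stage has one. Each hand blocks the hands of all lower-numbered stages. Thus the cell can complete only if its stages arrive in order. Let $z_i$ be the first arrival time in stage $i$, and let $b$ be the last arrival time in the cell.

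For stage $i$, call each time $u\in\{T_i,T_i-x_i,T_i-2x_i,\ldots\}$ with $u>T_{i-1}$ a *slot*. There are at most $\min(2^{\gamma_{i-1}},1/\delta)$ slots. For each slot, install $K$ disjoint pairs of clocks from $\mathcal P(\delta)$:

- a *guard*, which is a $(u,x_i)$-clock frozen by each hand of stage $i$;
- an *alarm*, which is a $(u+x_i,x_i)$-clock frozen by its guard.

Every alarm freezes the new cell. The hands of guards and alarms are internal and do not count as hands of the new clock.

Write $\alpha$ and $\beta$ for the free times of the guard and alarm of a pair in stage $i$. They are independent of the arrival times of the new hands. If the cell completes, every pair satisfies

$$\beta>b\quad\text{or}\quad\alpha<\min(z_i,\beta). \tag{10}$$

Conversely, if the stages arrive in order and every pair satisfies the second alternative, then no alarm rings and the cell completes. Call such a completion *regular*.

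Let $E$ be the event that no guard or alarm is late and every slot has a guard that is not early. Put $\Pi=\delta^p\prod_{l=i_0}^aD_l\ge\delta^r$. Since $K$ is much larger than $r\gamma_0$,

$$\Pr[E^c]\le(a+1)\delta^{-1}(2K+1)2^{-K}\le\Pi.$$

Let $\Phi(t)\le F(t)$ be the probability that $E$ holds and the cell completes regularly by time $t$.

*Regular completions grow quickly.* Fix free times satisfying $E$, and let $G$ be the largest free time of a guard. Then $G\in[T,T+2\delta]$, and it is attained in stage $a+1$. In a regular completion, all $p$ hands of that stage arrive after $G$.

Stretch $[G,\tau]$ linearly onto $[G,\tau+x]$, keeping earlier times fixed. Applied to the hands, this maps regular completions injectively to regular completions. Its Jacobian is at least $(1+x/(10\delta))^p$. Hence

$$\Phi(\tau+x)\ge\Big(1+\frac{x}{10\delta}\Big)^p\Phi(\tau). \tag{11}$$

*Regular completions are plentiful.* The probability that some alarm is early is at most

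$$\sum_iK2^{\gamma_{i-1}}\Big(\frac{\delta}{2x_i}\Big)^a\le(a+1)K2^{-a}.$$

So with probability at least $1/2$, $E$ holds and $\alpha<\beta$ in every pair. In that case the cell completes regularly whenever the hand of each stage $i\le a$ arrives in $[T-D_i/2,T-D_i/4]$ and the last $p$ hands arrive in $(T+2\delta,\tau]$. Therefore

$$\Phi(\tau)\ge\tfrac12\,4^{-a}8^p\,\Pi=2^{238a-1}\Pi. \tag{12}$$

*Other completions are rare.* On $E$, every alarm has $\beta\le T+4\delta$. By (10), an irregular completion then has $b\le T+4\delta$. The arrival patterns with this property in which $z_i\ge T_i$ for every $i$ have volume at most

$$(4\delta)^p\prod_{l=i_0}^a(2D_l)\le4^r\Pi.$$

Otherwise, let $i$ be the first stage with $z_i<T_i$. Then $z_i\ge T_{i-1}$, so some slot $u$ lies in $(z_i,z_i+x_i]$. One of its guards has $\alpha\ge u>z_i$. For that pair, (10) forces $b<\beta\le z_i+3x_i$.

The hand of each stage $l<i$ lies in an interval of length $D_l$. The first hand of stage $i$ can be chosen in at most $p$ ways, and lies in an interval of length at most $D_{i-1}$. The remaining $a-i+p$ hands follow it within $3x_i$. Using $1+r/a=82$ and (8), the volume is at most

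$$p\Big(\prod_{l=i_0}^{i-1}D_l\Big)D_{i-1}(3x_i)^{a-i+p}\le p\,3^r\,2^{82\gamma_{i-1}-\sum_{l=i}^a\gamma_l}\,\Pi=p\,3^{81a}2^{82a}\,\Pi.$$

We have $3^{81}2^{82}<2^{210.5}$. Summing over $i$ and adding the other error terms gives, for large $a$,

$$F(\tau)\le\Phi(\tau)+2^{211a}\Pi\le2\Phi(\tau).$$

Together with (11) and (12), this proves (9).

Every clock has $\varepsilon^{-O(r)}$ hands, and each induction step multiplies the size bound by $\varepsilon^{-O(r)}$. There are $\log_2(1/\varepsilon)$ steps. ∎

**Proof of Theorem 3.** Choose the least sufficiently large even $a$ with $\varepsilon^{-1/2}\ge s$. Then $r=O(\log\log s)$ and $\log(1/\varepsilon)=O(\log s)$.

Number the gates topologically from $1$ to $s$, and put $x=1/(s+1)$. Represent gate $g$ by a $(gx,x)$-clock, frozen by the clocks of its inputs. An input gate is frozen from the start, by empty-body rules, exactly when its bit is $0$. Lemma 8 gives the size bound.

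With probability at least $1-s(\varepsilon^{a/2}+2^{-K})\ge0.99$, no gate clock is early or late. The free times then follow the order of the gates. By induction, a gate rings exactly when its value is $1$. The output is $1$ exactly when $S^*$ contains a cell of the output gate.

For the last claim, take a path of negations. Every rule with its head in gate $g$ has its body in gate $g$ or $g-1$. By (7) and induction, the part of $A_j$ in gate $g$ does not depend on the input bit when $g\ge2j+1$. With probability at least $0.98$, the part of $S^*$ in gate $s$ differs between the two inputs. So for one of the two inputs, Algorithm 2 needs more than $(s-1)/2$ rounds with probability at least $0.49$. ∎
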